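\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbf{T}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\FF}{\mathrm{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
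\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PS}{\mathcal{P}_{\mathbb{S}}}
\newcommand{\PP}{\mathcal{P}_{\mathbb{S}^{\perp}}}

\title{Exact Tensor Completion with Slim Transforms\\ from a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the theorem of Ge, Chen, Chen and Jiang on completing a tensor that has low tubal rank after an arbitrary injective linear transform. The existing proof combines an approximate isometry with three further concentration lemmas. We give a short proof with one probabilistic estimate: a golfing step contracts a suitable norm. The proof has explicit constants and uses only one of the two incoherence conditions. It yields the original sampling rate for every transform, with universal constants once the transform is scaled so that its extreme singular values have product at most one. The original statement fixes no scale, and we show by an example that without one its constants cannot be universal.
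\end{abstract}

\section{Introduction}
Videos, multispectral images and many other data sets are naturally stored as tensors, and often only a fraction of their entries is observed. Recovering the rest requires a prior, the most common one being low rank. Tensors admit several notions of rank \cite{KB}. We are concerned with the tubal rank, which comes from the tensor singular value decomposition (t-SVD) \cite{KM,KKA}: a linear transform is applied along the third mode, and the frontal slices of the result are decomposed as matrices.

Exact completion by minimizing the associated nuclear norm was proved for the discrete Fourier transform (DFT) in \cite{ZA}, and for orthogonal and unitary transforms in \cite{LPW,SNZ}. Slim transforms, which have more rows than columns, can perform better in practice \cite{JNZH}. Ge, Chen, Chen and Jiang \cite[Theorem 3.4]{GCCJ} gave a guarantee covering all injective transforms, slim ones included.\footnote{All comparisons refer to the arXiv text \cite{GCCJ}. We have not examined the theorem in the later conference paper \cite{GCCJ2} by the same authors.}

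However, the proof of this guarantee is long. It follows Chen's analysis of matrix completion \cite{Chen}, which builds a dual certificate \cite{CR} by the golfing scheme of Gross \cite{Gross}, and it handles the transform in the manner of Lee et al.\ \cite{LLJY}. Four concentration estimates are needed: an approximate isometry on the tangent space, and bounds in the spectral, $\ell_\infty$ and $\ell_{\infty,2}$ norms. For matrices, Recht's proof \cite{Recht} does without the last of these, but needs a joint incoherence condition to be linear in the rank. The matrix proofs in \cite{DC,Hariri,Yan} improve the logarithmic factors by leave-one-out arguments, trace moments and U-statistics, respectively. Each of them still has a separate estimate for the conditioning of the sampling operator on the tangent space.

In this paper, we show that one estimate is enough. We introduce a norm on the transform domain, check with the matrix Bernstein inequality that a golfing step contracts it, and deduce uniqueness from a telescoping identity. There is no approximate isometry, no entrywise concentration and no coupled recursion between norms. The resulting sampling rate depends on the transform through one scale-invariant number, and it implies the rate of \cite{GCCJ} in two lines. It also reveals that the constants of \cite{GCCJ} can be universal only under a normalization of the transform, which is missing from the statement there.

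Section \ref{sec:operators} recalls the tensor operators. Section \ref{sec:guarantee} states the guarantee and outlines its proof, Section \ref{sec:analysis} analyzes the normalization, and Section \ref{sec:conclusion} concludes. Complete proofs are given in the appendices.

\section{Tensor Operators on the Transform Domain}\label{sec:operators}
This section fixes the notation, which follows \cite{GCCJ}.

\paragraph*{Notations}
Matrices are boldface capitals and tensors are calligraphic. The $t$th frontal slice of $\cA$ is $\mathbf{A}_t=\cA(:,:,t)$, and the vectors $\cA(i,j,:)$ are its tubes. We write $(\cdot)^\HH$ for the adjoint, $(\cdot)^\dag$ for the pseudo-inverse, and $\langle\cA,\cB\rangle=\sum\overline{\cA_{ijt}}\,\cB_{ijt}$. The Frobenius norm is $\|\cdot\|_\FF$, the largest modulus of an entry is $\|\cdot\|_\infty$, and the largest Euclidean norm of a matrix column is $\|\cdot\|_{1\mapsto2}$. The standard basis vectors are $\mathbf{e}_i$. The \emph{unit tensor} $e_{ijk}$ has a one in position $(i,j,k)$ and zeros elsewhere. Finally, $x\vee y=\max(x,y)$ and $\log$ is the natural logarithm.

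\begin{definition}[\textbf{Transform}]
Let $\T\in\mathbb{C}^{N_3\times n_3}$ have full column rank. The map $T:\mathbb{C}^{n_1\times n_2\times n_3}\to\mathbb{C}^{n_1\times n_2\times N_3}$ multiplies every tube by $\T$. Its target space is the \emph{transform domain}. The maps $T^\HH$ and $\tilde T$ multiply every tube by $\T^\HH$ and by $(\T^\dag)^\HH$, respectively.
\end{definition}
Since $\T^\dag\T=\mathbf{I}$, we have
\begin{equation}\label{eq:dual}
\langle\tilde T(\cA),T(\cB)\rangle=\langle\cA,\cB\rangle .
\end{equation}

\begin{definition}[\textbf{Product and norms}]
The product $\cA\star\cB$ has slices $\mathbf{A}_t\mathbf{B}_t$, and $\cA^\HH$ has slices $\mathbf{A}_t^\HH$. The symbol $\cI$ denotes the tensor whose slices are identity matrices, and also the identity operator. The spectral norm $\|\cA\|$ and the nuclear norm $\|\cA\|_*$ are those of the block diagonal matrix $\texttt{bdiag}(\cA)$ formed by the slices.
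\end{definition}
In particular, $|\langle\cA,\cB\rangle|\le\|\cA\|\,\|\cB\|_*$.

\begin{definition}[\textbf{Tubal rank and t-SVD}]
The tubal rank $r$ of $\cA$ is the largest rank of a frontal slice. A (skinny) t-SVD is a factorization $\cA=\cU\star\mathcal{D}\star\cV^\HH$ in which every $\mathbf{U}_t$ and $\mathbf{V}_t$ has $r$ orthonormal columns and every $\mathbf{D}_t$ is diagonal and nonnegative.
\end{definition}

\section{Exact Tensor Completion Guarantee with Injective Transforms}\label{sec:guarantee}
We now state the program, the assumptions and the guarantee.

\subsection{The Optimization Program}
Let $\cM\in\mathbb{C}^{n_1\times n_2\times n_3}$ be the unknown tensor. The observed set $\Omega\sim\mathrm{Ber}(p)$ contains each index independently with probability $p$, and $\cS_\Omega$ sets the entries outside $\Omega$ to zero. The program is
\begin{equation}\label{eq:program}
\min_{\mathcal{X}}\ \|T(\mathcal{X})\|_*\quad\text{s.t.}\quad\cS_\Omega(\mathcal{X})=\cS_\Omega(\cM).
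\end{equation}
The zero tensor is always recovered, so we assume $\cM\ne0$.

\subsection{Tensor Incoherence Conditions}
Let $T(\cM)$ have tubal rank $r$ and t-SVD $\cU\star\mathcal{D}\star\cV^\HH$. Denote by $\xi_i$ the tensor whose $N_3$ slices all equal the column $\mathbf{e}_i$, of length $n_1$ or $n_2$ as the product requires. Denote by $\zeta_k\in\mathbb{C}^{1\times1\times n_3}$ the tube $\mathbf{e}_k$.

\begin{definition}[\textbf{Tensor incoherence conditions} \cite{GCCJ}]
The conditions with parameters $\mu,\nu>0$ are that, for all $i,j,k$,
\begin{align}
\|\cU^\HH\star\xi_i\|_\FF^2&\le\frac{\mu rN_3}{n_1},&
\|\cV^\HH\star\xi_j\|_\FF^2&\le\frac{\mu rN_3}{n_2},\label{eq:mu}\\
\|\cU^\HH\star\xi_i\star T(\zeta_k)\|_\FF^2&\le\frac{\nu r}{n_1}\|\T\|_{1\mapsto2}^2,&
\|\cV^\HH\star\xi_j\star T(\zeta_k)\|_\FF^2&\le\frac{\nu r}{n_2}\|\T\|_{1\mapsto2}^2.\label{eq:nu}
\end{align}
\end{definition}
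Our proof uses only \eqref{eq:mu}. Condition \eqref{eq:nu} is recorded for the comparison with \cite{GCCJ}.

\subsection{Exact Completion Guarantee}
The transform enters our bound through
\[
\tau(\T)=N_3\max\big(\|\T\|_\infty\|\T^\dag\|_\infty,\ \|\T\|^2\|\T^\dag\|_\infty^2\big).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:mu} and let $c>0$. If
\begin{equation}\label{eq:rate}
p\ge216(c+5)\,\tau(\T)\,\frac{\mu r(n_1+n_2)}{n_1n_2}\log^2\big((n_1+n_2)N_3\big),
\end{equation}
then, with probability at least $1-((n_1+n_2)N_3)^{-c}$, the only minimizer of \eqref{eq:program} is $\cM$.
\end{theorem}

The rate of \cite{GCCJ} is expressed through
\[
\kappa(\T)=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad
\rho(\T)=N_3\max\big(\|\T\|_\infty^2,\|\T^\dag\|_\infty^2\big),
\]
where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values of $\T$.

\begin{corollary}[Theorem 3.4 of \cite{GCCJ}, with explicit constants]\label{cor:source}
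Assume \eqref{eq:mu}--\eqref{eq:nu} and put $\lambda=\mu\vee\nu$. Take any $c_2>0$, and let $c_1=1$ and $c_0=108(c_2+5)(1\vee\sigma_{\max}\sigma_{\min})$. If
\begin{equation}\label{eq:oldrate}
p\ge c_0\big(\kappa^2(\T)+\rho^2(\T)\big)\frac{\lambda r(n_1+n_2)}{n_1n_2}\log^2\big(\kappa(\T)(n_1+n_2)N_3\big),
\end{equation}
then, with probability at least $1-c_1((n_1+n_2)N_3)^{-c_2}$, the only minimizer of \eqref{eq:program} is $\cM$.
\end{corollary}

\begin{proof}
Since $\|\T\|^2=\kappa\,\sigma_{\max}\sigma_{\min}$ and $\kappa\ge1$,
\[
\tau\le\rho\,(1\vee\|\T\|^2)\le\kappa\rho\,(1\vee\sigma_{\max}\sigma_{\min})\le\tfrac12(\kappa^2+\rho^2)(1\vee\sigma_{\max}\sigma_{\min}).
\]
Hence \eqref{eq:oldrate} implies \eqref{eq:rate} with $c=c_2$.
\end{proof}

\begin{remark}[\textbf{The scale of $\T$}]
The constants in Corollary \ref{cor:source} are universal when $\sigma_{\max}\sigma_{\min}\le1$, for instance when $\|\T\|=1$ or $\|\T\|=\|\T^\dag\|$. Every transform has a scalar multiple of this kind. Rescaling changes neither the minimizers of \eqref{eq:program} nor $r,\mu,\nu,\kappa,\tau$, but it does change $\rho$. Section \ref{sec:analysis} shows that the factor $1\vee\sigma_{\max}\sigma_{\min}$ cannot be deleted.
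\end{remark}

\begin{remark}[\textbf{Special cases}]
If $\T$ has orthonormal columns, whether square or slim, then $\tau=\rho$, so \eqref{eq:rate} is linear in $\rho$ where \eqref{eq:oldrate} is quadratic. For the unitary DFT, $\tau=1$. For $n_3=N_3=1$, Theorem \ref{thm:main} is the matrix completion theorem of Chen \cite{Chen}.
\end{remark}

\subsection{Roadmap and Main Ideas of the Proof}
As in the golfing scheme \cite{Gross}, we split $\Omega$ into independent batches. Each batch defines a centered random operator, with $T^\HH$ on one side of the sampling and $\tilde T$ on the other, as in \cite{LLJY,GCCJ}. Proposition \ref{prop:opt} says that $\cM$ is recovered if the successive products of these operators decay on a finite set of test tensors. Lemma \ref{lem:contraction} says that each operator contracts a fixed tensor with high probability. Two observations make these steps sufficient.

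The first concerns the norm. For a matrix $\mathbf{W}$, it is the maximum of $\|\mathbf{W}\|$ and the rescaled lengths of the columns of $\mathbf{U}^\HH\mathbf{W}$ and the rows of $\mathbf{W}\mathbf{V}$. These quantities bound the rows, the columns \emph{and the entries} of the tangent projection of $\mathbf{W}$ deterministically. That is all the Bernstein inequality needs in order to bound the same norm after the next step. Row and column norms were brought into golfing by Chen \cite{Chen}. A combined row, column and entrywise norm appears in \cite{Yan}, and a row-sensitive error is contracted batch by batch in the nonconvex analysis of \cite{CLY}. Deriving entrywise bounds from row bounds on low-rank factors is also familiar, e.g.\ from \cite{DC}. Here, including the spectral norm closes the recursion with no entrywise component.

The second observation is that the contraction holds for every fixed starting tensor, not only for $\cU\star\cV^\HH$. We therefore start it from every unit tensor as well, at the price of a union bound. This bounds the tangent part of a feasible perturbation by its normal part, which is the job that the approximate isometry does in the earlier optimality conditions.

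\section{Why Does the Scale Matter? An Analysis by Example}\label{sec:analysis}
The statement in \cite{GCCJ} does not normalize $\T$. Its proof absorbs a factor $\|\T\|^2\rho(\T)$ into $\kappa^2(\T)+\rho^2(\T)$ \cite[Appendix B.3]{GCCJ}, which is valid when $\sigma_{\max}\sigma_{\min}\le1$ but not in general. The following example, proved in Appendix \ref{app:example}, shows that no other argument could give universal constants at every scale.

\begin{proposition}\label{prop:example}
Let $m\ge4$ be a power of $4$, $n_1=n_2=m^6$ and $n_3=N_3=m^4$. There are $\T$ and $\cM$ with
\[
\sigma_{\min}=1,\qquad\sigma_{\max}=m,\qquad\rho(\T)\le4m,\qquad r=\mu=\nu=1,
\]
such that, for $p=\varepsilon m^{-3}$ with $0<\varepsilon\le1$, the tensor $\cM$ minimizes \eqref{eq:program} with probability at most $3\sqrt\varepsilon$.
\end{proposition}

In this example, \eqref{eq:oldrate} holds with $\varepsilon=34c_0m^{-1}\log^2(2m^{11})$. If $c_0$ is fixed, the probability of recovery then tends to zero as $m\to\infty$. So for fixed $c_1,c_2$, the constant $c_0$ must be at least of order $m/\log^2m$, while Corollary \ref{cor:source} gives order $m$. Also $\tau(\T)\le4m^3$, so Theorem \ref{thm:main} guarantees recovery at a rate of order $m^{-3}\log^2m$. Both results are thus sharp on this family up to logarithmic factors.

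\section{Conclusion}\label{sec:conclusion}
Exact tensor completion with an arbitrary injective transform follows from one contraction estimate and a telescoping identity. The argument needs a single incoherence condition and gives a scale-invariant sampling rate. It recovers the guarantee of \cite{GCCJ} and supplies the normalization that makes its constants universal.

\appendix
\bigskip
\noindent\textbf{\Large Appendices}
\medskip

Appendix \ref{app:main} derives Theorem \ref{thm:main} from the contraction lemma, and Appendix \ref{app:lemma} proves that lemma. Together they form the whole proof. Appendix \ref{app:example}, which is independent of them, constructs the example of Section \ref{sec:analysis}. Appendix \ref{app:limits} lists limitations.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Write $\tau=\tau(\T)$ and
\[
d=(n_1+n_2)N_3,\qquad L=\lceil\log_2d\rceil,\qquad\theta=\frac{\mu r(n_1+n_2)}{n_1n_2},\qquad\cE=\cU\star\cV^\HH .
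\]
The orthogonal projections onto the normal space and the tangent space are
\[
\PP(\cW)=(\cI-\cU\star\cU^\HH)\star\cW\star(\cI-\cV\star\cV^\HH),\qquad\PS=\cI-\PP .
\]
The test set $\mathbb{F}$ consists of $\cE$ and the $n_1n_2N_3\le d^2/4$ unit tensors of the transform domain.

\subsection{Optimality Condition}
Given $q\in(0,1]$ and index sets $\Omega_1,\dots,\Omega_L$, define operators on the transform domain by
\[
\cK_l=\tilde T\,\big(\cI-q^{-1}\cS_{\Omega_l}\big)\,T^\HH\,\PS .
\]

\begin{proposition}\label{prop:opt}
If $\Omega_1,\dots,\Omega_L\subseteq\Omega$ and
\begin{equation}\label{eq:decay}
\|\cK_l\cdots\cK_1\cW\|\le4^{-l}\qquad\text{for all }\cW\in\mathbb{F}\text{ and }1\le l\le L,
\end{equation}
then $\cM$ is the only minimizer of \eqref{eq:program}.
\end{proposition}

\begin{proof}
Let $\cH\ne0$ satisfy $\cS_\Omega(\cH)=0$, and put $\cG=T(\cH)\ne0$. By \eqref{eq:dual} and $\cS_{\Omega_l}(\cH)=0$, every $\cW$ satisfies
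\[
\langle\cK_l\cW,\cG\rangle=\big\langle T^\HH\PS\cW,\ (\cI-q^{-1}\cS_{\Omega_l})\cH\big\rangle=\langle\cW,\PS\cG\rangle .
\]
For $\cW_0\in\mathbb{F}$ and $\cW_l=\cK_l\cW_{l-1}$, this reads $\langle\cW_{l-1},\PS\cG\rangle=\langle\cW_l,\PP\cG\rangle+\langle\cW_l,\PS\cG\rangle$. Telescoping and using \eqref{eq:decay},
\begin{equation}\label{eq:telescope}
|\langle\cW_0,\PS\cG\rangle|=\Big|\sum_{l=1}^L\langle\cW_l,\PP\cG\rangle+\langle\cW_L,\PS\cG\rangle\Big|\le\frac13\|\PP\cG\|_*+\frac1{d^2}\|\PS\cG\|_* .
\end{equation}
Let $\eta$ be the maximum of the left side over $\cW_0\in\mathbb{F}$. Since $\mathbb{F}$ contains the unit tensors, every entry of $\PS\cG$ has modulus at most $\eta$, and the triangle inequality gives $\|\PS\cG\|_*\le d^2\eta/4$. Thus \eqref{eq:telescope} yields $\eta\le\frac13\|\PP\cG\|_*+\frac14\eta$, that is,
\[
\eta\le\tfrac49\|\PP\cG\|_* .
\]
In particular $\PP\cG\ne0$, for otherwise $\eta=0$ and $\cG=0$. Also $|\langle\cE,\cG\rangle|\le\eta$, because $\PS\cE=\cE$.

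It remains to apply the usual subgradient inequality. Form $\cE_\perp$ from $\PP\cG$ by replacing the nonzero singular values of every slice by ones. Then $\cU^\HH\star\cE_\perp=0$ and $\cE_\perp\star\cV=0$, so $\|\cE+\cE_\perp\|\le1$ and
\begin{align*}
\|T(\cM+\cH)\|_*&\ge\operatorname{Re}\langle\cE+\cE_\perp,\,T(\cM)+\cG\rangle
=\|T(\cM)\|_*+\operatorname{Re}\langle\cE,\cG\rangle+\|\PP\cG\|_*\\
&\ge\|T(\cM)\|_*+\tfrac59\|\PP\cG\|_*>\|T(\cM)\|_* .\qedhere
\end{align*}
\end{proof}

\subsection{Show that \eqref{eq:decay} Holds with High Probability}
Put $a=\sqrt{\theta N_3}$. By \eqref{eq:mu},
\begin{equation}\label{eq:a}
\|\cU^\HH\star\xi_i\|_\FF\le a,\qquad\|\cV^\HH\star\xi_j\|_\FF\le a\qquad\text{for all }i,j.
\end{equation}
Define a norm on the transform domain by
\begin{equation}\label{eq:norm}
\|\cW\|_\diamond=\max\Big\{\|\cW\|,\ \ \frac1a\max_j\|\cU^\HH\star\cW\star\xi_j\|_\FF,\ \ \frac1a\max_i\|\xi_i^\HH\star\cW\star\cV\|_\FF\Big\}.
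\end{equation}
Since $\cU^\HH\star\cE=\cV^\HH$ and $\cE\star\cV=\cU$, \eqref{eq:a} gives $\|\cE\|_\diamond=1$. Moreover,
\begin{equation}\label{eq:tube}
\|\cA\|_\diamond=\|\cA\|_\infty\quad\text{if $\cA$ is supported on a single tube $(i,j,:)$.}
\end{equation}
Indeed, such a tensor has $\|\cA\|=\|\cA\|_\infty$ and $\|\cU^\HH\star\cA\star\xi_j\|_\FF^2=\sum_t|\cA_{ijt}|^2\|\mathbf{U}_t^\HH\mathbf{e}_i\|_2^2\le a^2\|\cA\|_\infty^2$. The other columns contribute zero, and the rows are symmetric. Hence every member of $\mathbb{F}$ has $\diamond$-norm one.

The following lemma is the only probabilistic estimate we need. It is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:contraction}
If $\cW$ is fixed and $\Omega_l\sim\mathrm{Ber}(q)$, then
\[
\mathbb{P}\Big[\|\cK_l\cW\|_\diamond>\tfrac14\|\cW\|_\diamond\Big]\le2d^2\exp\Big(-\frac{q}{72\tau\theta}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
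Realize $\Omega$ as the union of independent sets $\Omega_1,\dots,\Omega_L\sim\mathrm{Ber}(q)$, where $(1-q)^L=1-p$. Since $L\le2\log_2d\le3\log d$, \eqref{eq:rate} gives
\[
q\ge p/L\ge72(c+5)\,\tau\theta\log d .
\]
For each $\cW\in\mathbb{F}$ and $l\le L$, apply Lemma \ref{lem:contraction} to $\cK_{l-1}\cdots\cK_1\cW$, conditionally on $\Omega_1,\dots,\Omega_{l-1}$. There are $|\mathbb{F}|\,L\le d^3/2$ such pairs, so all the contractions hold except with probability $(d^3/2)\cdot2d^2\cdot d^{-(c+5)}=d^{-c}$. When they hold, $\|\cK_l\cdots\cK_1\cW\|\le\|\cK_l\cdots\cK_1\cW\|_\diamond\le4^{-l}$, and Proposition \ref{prop:opt} applies.
\end{proof}

\section{Proof of the Contraction Lemma}\label{app:lemma}
We use the following standard inequality.

\begin{theorem}[Matrix Bernstein inequality {\cite[Theorem 1.6]{Tropp}}]\label{thm:bernstein}
Let $\mathbf{X}_h$ be finitely many independent, mean-zero, complex $d_1\times d_2$ random matrices with $\|\mathbf{X}_h\|\le R$ almost surely. If $\|\sum_h\mathbb{E}\,\mathbf{X}_h\mathbf{X}_h^\HH\|\le v$ and $\|\sum_h\mathbb{E}\,\mathbf{X}_h^\HH\mathbf{X}_h\|\le v$, then for $x>0$,
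\[
\mathbb{P}\Big[\Big\|\sum_h\mathbf{X}_h\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:contraction}]
By homogeneity, assume $\|\cW\|_\diamond=1$. Put $\cY=\PS\cW$ and $\cZ=T^\HH\cY$.

\emph{Step 1: deterministic bounds on $\cZ$.} We have
\[
\cY\star\xi_j=\cU\star(\cU^\HH\star\cW\star\xi_j)+(\cI-\cU\star\cU^\HH)\star\cW\star\cV\star(\cV^\HH\star\xi_j).
\]
The two terms are orthogonal, and each has Frobenius norm at most $a$ by \eqref{eq:a} and \eqref{eq:norm}. So $\|\cY\star\xi_j\|_\FF^2\le2a^2$, and symmetrically $\|\xi_i^\HH\star\cY\|_\FF^2\le2a^2$. Next, with $\mathbf{u}_t=\mathbf{U}_t^\HH\mathbf{e}_i$ and $\mathbf{v}_t=\mathbf{V}_t^\HH\mathbf{e}_j$,
\[
\cY_{ijt}=\mathbf{u}_t^\HH(\mathbf{U}_t^\HH\mathbf{W}_t\mathbf{e}_j)+(\mathbf{e}_i^\HH\mathbf{W}_t\mathbf{V}_t)\mathbf{v}_t-\mathbf{u}_t^\HH(\mathbf{U}_t^\HH\mathbf{W}_t\mathbf{V}_t)\mathbf{v}_t .
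\]
By the Cauchy--Schwarz inequality, \eqref{eq:a} and \eqref{eq:norm}, the modulus of each of the three terms sums over $t$ to at most $a^2$. So $\sum_t|\cY_{ijt}|\le3a^2$. Since $T^\HH$ acts tube by tube, for all $i$ and $j$,
\begin{equation}\label{eq:Z}
\|\cZ(i,:,:)\|_\FF^2\vee\|\cZ(:,j,:)\|_\FF^2\le2a^2\|\T\|^2,\qquad\|\cZ\|_\infty\le3a^2\|\T\|_\infty .
\end{equation}

\emph{Step 2: concentration.} Let $\delta_{ijk}$ be the indicator of $(i,j,k)\in\Omega_l$. Then
\[
\cK_l\cW=\sum_{i,j,k}\Big(1-\frac{\delta_{ijk}}q\Big)\cZ_{ijk}\,\tilde T(e_{ijk}).
\]
The multipliers $1-\delta_{ijk}/q$ are independent and centered, with modulus and variance at most $1/q$. The tensor $\tilde T(e_{ijk})$ is supported on the tube $(i,j,:)$, and its entries have modulus at most $b=\|\T^\dag\|_\infty$.

By \eqref{eq:norm}, $\|\cA\|_\diamond=\max_\Phi\|\Phi(\cA)\|$ over the following linear maps $\Phi$: the map $\texttt{bdiag}$, the $n_2$ column maps $a^{-1}\cU^\HH\star\cA\star\xi_j$, and the $n_1$ row maps $a^{-1}\xi_i^\HH\star\cA\star\cV$. The values of the last two kinds are read as vectors in $\mathbb{C}^{rN_3}$. Fix $\Phi$ and put $\mathbf{B}_{ijk}=\Phi(\tilde T(e_{ijk}))$, so that $\|\mathbf{B}_{ijk}\|\le b$ by \eqref{eq:tube}. We claim that Theorem \ref{thm:bernstein} applies to $\Phi(\cK_l\cW)$ with
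\[
R=\frac{3a^2b\,\|\T\|_\infty}{q}\le\frac{3\tau\theta}q,\qquad
v=\frac{2a^2b^2\|\T\|^2}{q}\le\frac{2\tau\theta}q .
\]
The value of $R$ follows from the second bound in \eqref{eq:Z}. The value of $v$ follows from the first:
\begin{itemize}
\item For $\Phi=\texttt{bdiag}$, the matrix $\mathbf{B}_{ijk}\mathbf{B}_{ijk}^\HH$ is diagonal, with an entry at most $b^2$ in position $i$ of each block and zeros elsewhere. So the first variance is at most $q^{-1}b^2\max_i\|\cZ(i,:,:)\|_\FF^2$. Likewise, the second is at most $q^{-1}b^2\max_j\|\cZ(:,j,:)\|_\FF^2$.
\item For the $j$th column map, only the summands with that $j$ are nonzero. By the triangle inequality, both variances are at most $q^{-1}b^2\|\cZ(:,j,:)\|_\FF^2$. The row maps are symmetric.
\end{itemize}
At $x=1/4$,
\[
\frac{x^2/2}{v+Rx/3}\ge\frac{1/32}{(2+\frac14)\,\tau\theta/q}=\frac q{72\tau\theta}.
\]
The dimension factors of all the maps $\Phi$ add up to $d+(n_1+n_2)(rN_3+1)\le2d^2$. A union bound over $\Phi$ finishes the proof.
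\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}
\begin{proof}
Put $n=m^6$ and $s=m^3$, so that $N_3=ms$, and let $\mathbf{1}_k\in\mathbb{C}^k$ be the all-ones vector. We show that filling the missing entries with zeros usually gives a smaller objective value than $\cM$.

\emph{The transform.} Let $\mathbf{F}$ be the $s\times s$ Kronecker power of $\frac12\mathbf{1}_4\mathbf{1}_4^\HH-\mathbf{I}_4$. It is symmetric and orthogonal, has entries $\pm s^{-1/2}$, and fixes $\mathbf{1}_s$. With $\mathbf{P}=\mathbf{1}_s\mathbf{1}_s^\HH/s$, it follows that $(\mathbf{F}-\mathbf{P})\mathbf{P}=\mathbf{P}(\mathbf{F}-\mathbf{P})=0$ and $(\mathbf{F}-\mathbf{P})^2=\mathbf{I}_s-\mathbf{P}$. Let $\mathbf{O}$ be the unitary $m\times m$ DFT matrix, and set
\[
\T=\mathbf{I}_m\otimes(\mathbf{F}-\mathbf{P})+m\,\mathbf{O}\otimes\mathbf{P}.
\]
Then
\[
\T^\HH\T=\mathbf{I}_m\otimes(\mathbf{I}_s-\mathbf{P}+m^2\mathbf{P}),\qquad
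\T^{-1}=\mathbf{I}_m\otimes(\mathbf{F}-\mathbf{P})+m^{-1}\mathbf{O}^\HH\otimes\mathbf{P}.
\]
So the singular values of $\T$ are $1$ and $m$. The entries of $\T$ and $\T^{-1}$ have modulus at most $s^{-1/2}+(1+\sqrt m)/s\le2s^{-1/2}$, which gives $\rho(\T)\le4m$.

\emph{The tensor.} Let every tube of $\cM$ be $\mathbf{e}_1\otimes\mathbf{1}_s$. Since $\mathbf{O}\mathbf{e}_1=m^{-1/2}\mathbf{1}_m$, every entry of $T(\cM)$ equals $\sqrt m$. Hence $r=1$ and $\mathbf{U}_t=\mathbf{V}_t=n^{-1/2}\mathbf{1}_n$, conditions \eqref{eq:mu}--\eqref{eq:nu} hold with $\mu=\nu=1$, and $\|T(\cM)\|_*=nN_3\sqrt m$.

\emph{The competitor.} The feasible tensor $\cS_\Omega(\cM)$ has tubes $\mathbf{e}_1\otimes\boldsymbol\delta_{ij}$, where $\boldsymbol\delta_{ij}\in\{0,1\}^s$ has independent Bernoulli$(p)$ entries. Let $\bar\delta_{ij}$ be the average of these entries. Then $T(\cS_\Omega(\cM))=\cA+\cB$, where
\[
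\cA(i,j,:)=\mathbf{e}_1\otimes(\mathbf{F}-\mathbf{P})\boldsymbol\delta_{ij},\qquad
\cB(i,j,:)=\sqrt m\,\bar\delta_{ij}\,\mathbf{1}_{N_3}.
\]
We have $\mathbb{E}\|\cA\|_\FF^2\le n^2sp$ and $\mathbb{E}\|\cB\|_\FF^2\le n^2mN_3(p^2+p/s)$. As $\cA$ has at most $s$ nonzero slices, $\|\cA\|_*\le\sqrt{ns}\,\|\cA\|_\FF$, while $\|\cB\|_*\le\sqrt{nN_3}\,\|\cB\|_\FF$. By Jensen's inequality,
\[
\frac{\mathbb{E}\|T(\cS_\Omega(\cM))\|_*}{\|T(\cM)\|_*}\le\sqrt{\frac{np}{m^3}}+\sqrt{np^2+\frac{np}s}=\sqrt\varepsilon+\sqrt{\varepsilon^2+\varepsilon}\le3\sqrt\varepsilon .
\]
If $\cM$ is a minimizer, then $\|T(\cS_\Omega(\cM))\|_*\ge\|T(\cM)\|_*$. By Markov's inequality, this has probability at most $3\sqrt\varepsilon$.
\end{proof}

\section{Limitations}\label{app:limits}
\begin{itemize}
\item Like \eqref{eq:oldrate}, the rate \eqref{eq:rate} has two logarithmic factors. For matrices, the longer arguments of \cite{Hariri,Yan} need only one. We have not tried to transfer them to tensors.
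\item Proposition \ref{prop:example} shows that $\tau(\T)$ has the right order, up to logarithms, on one family of transforms. We do not claim this for every transform.
\item We treat only the recovery theorem of \cite{GCCJ}, and not its comparison of slim and square transforms.
\end{itemize}

\end{document}
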